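\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\HG}{\mathscr{H}^{G}}
\newcommand{\HD}{\mathscr{H}^{D}}
\newcommand{\es}{\varepsilon_{\textup{sample}}}

\title{A Short Proof of the Convergence Rate for\\
Infinite Dimensional Generative Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.} Asatryan, Gottschalk, Lippert and Rottmann showed that
adversarial learning over H\"older balls recovers a smooth positive density on
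the unit cube. Almost surely, the sampling error and the Jensen-Shannon
divergence are at most $n^{-1/2}$ times an explicit power of $\log n$, up to a
constant. In this work, we give a short proof of their theorem with the same
assumptions, hypothesis spaces and exponent. The analytic part consists of two
brief inductions. The probabilistic part is one union bound over Hoeffding's
inequality. It gives consistency and the rate together, and it shows that the
constant can be taken arbitrarily small. A separate argument covers the lowest
order of differentiability, where the original proof has a gap.

\smallskip
\textbf{Keywords:} Generative Adversarial Learning $\bullet$ Rosenblatt
Transformation $\bullet$ Jensen-Shannon Divergence $\bullet$ Hoeffding's
Inequality

\smallskip
\textbf{MSC 2020:} 62G20, 68T05
\end{quote}

\section{Introduction}

A generative model should produce new samples from a distribution that is known
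only through data. In the adversarial method of Goodfellow et al.\ \cite{Good},
a generator transforms noise into candidate samples and a discriminator tries to
tell them from the data. One selects the generator against which the best
discriminator does worst. The statistical question is how quickly the generated
distribution approaches the true one as the sample size $n$ grows.

Biau et al.\ \cite{Biau} studied this question for parametric models.
Asatryan, Gottschalk, Lippert and Rottmann \cite{AGLR} treated positive
$C^{k,\alpha}$-densities on $[0,1]^d$, with generators and discriminators
ranging over H\"older balls. They obtained consistency in the Jensen-Shannon
divergence \cite[Theorem 3.14]{AGLR}. Their main result
\cite[Theorem 4.5]{AGLR} is an almost sure rate $n^{-1/2}$, up to a power of
$\log n$, for slowly growing balls and $k>1-\alpha+d/2$. Its proof develops
explicit H\"older estimates for products, determinants and quotients, together
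with a composition lemma and an inverse function theorem. It then combines the
sharp entropy bound for H\"older balls with the inequalities of Dudley and
McDiarmid. Consistency is proved separately, from compact embeddings and a
uniform law of large numbers.

K\"uhl and Gottschalk \cite{KG} recently extended this theory, for $k\ge2$, to
data from dynamical systems. They rely on \cite{AGLR} for the analytic part and
for independent samples. Puchkin et al.\ \cite{Puch} obtained faster rates for
neural network classes, which is a different estimator. Kloeckner \cite{Kloe}
gave a short wavelet proof of the rate $n^{-1/2}$ for empirical measures in dual
H\"older norms. Applying it directly here would involve the H\"older norm of the
composite loss, which costs additional powers of the growing radii.

In this work we prove both theorems of \cite{AGLR} without using any result of
that paper. We keep its error decomposition and its choice of the optimal
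generator. Three observations shorten the rest.
\begin{enumerate}
\item[(a)] The true density is fixed and the radii are large, so the radii
absorb every constant that depends on the density. Hence no explicit H\"older
calculus is needed. The regularity of the inverse Rosenblatt map also follows
from the product rule, through the differential equation that this map solves.
\item[(b)] The condition on $k$ is a strict inequality, so the sharp entropy
bound is not needed. It is enough to round derivatives on a grid and to count
all lists of integers of the resulting size.
\item[(c)] If we telescope these approximations starting from the level at which
there are about $n^2$ lists, then the failure probabilities are already summable
in $n$. All finer levels together contribute only the tail of a convergent
series. This one estimate replaces Dudley's inequality, McDiarmid's inequality
and the uniform law of large numbers.
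\end{enumerate}
The devices in (b) and (c) are classical. The rounding is the first step of the
entropy bound of Kolmogorov and Tikhomirov, see \cite[Theorem 2.7.1]{VW}. The
telescoping sum is chaining in its most elementary form, see
\cite[Chapter 5]{vH}, and starting a chain at a level set by the desired
confidence appears, for example, in \cite{Dirk}.

For $k=1$ and $\alpha<1$ the optimal discriminators can violate the derivative
bound asserted in \cite[Lemma 3.12]{AGLR}. The original proof of the bounds on
the divergence therefore covers only the remaining cases. We show that the
statements nevertheless hold for $k=1$, with unchanged hypothesis spaces.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:problem} describes the learning
problem and reduces it to the sampling error. Section \ref{sec:spaces} shows
that the hypothesis spaces contain the optimal generator and, for $k\ge2$, the
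optimal discriminators. Section \ref{sec:rates} bounds the sampling error and
proves the two theorems, and Section \ref{sec:end} concludes. Appendix
\ref{app} is needed only for the divergence in the case $k=1$.

\section{The Adversarial Learning Problem}\label{sec:problem}

Let $\lambda$ be the Lebesgue measure on $Q=[0,1]^d$, and let $\mu$ be a
probability measure on $Q$ with a positive density $f_\mu$. The data
$Y_1,Y_2,\ldots\sim\mu$ and the noise $Z_1,Z_2,\ldots\sim\lambda$ are all
independent. A \emph{generator} is a measurable map $\varphi:Q\to Q$, and
$\mu_\varphi$ is the law of $\varphi(Z_1)$. A \emph{discriminator} is a
measurable function $\xi:Q\to(0,1)$ that stays away from $0$ and $1$. Put
\begin{gather*}
\ell_{\varphi,\xi}(y,z)=\tfrac12\log\xi(y)+\tfrac12\log\bigl(1-\xi(\varphi(z))\bigr),\\
\hat L(\varphi,\xi,n)=\frac1n\sum_{i=1}^n\ell_{\varphi,\xi}(Y_i,Z_i),
\qquad L(\varphi,\xi)=\mathbb E\,\ell_{\varphi,\xi}(Y_1,Z_1).
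\end{gather*}
Given hypothesis spaces $\HG$ of generators and $\HD$ of discriminators, let
$\hat\varphi_n$ be any minimizer of $\sup_{\xi\in\HD}\hat L(\varphi,\xi,n)$ over
$\varphi\in\HG$. Our bounds hold for all minimizers simultaneously. The
\emph{sampling error} is
\[
\es(n)=\sup_{\varphi\in\HG,\ \xi\in\HD}\bigl|\hat L(\varphi,\xi,n)-L(\varphi,\xi)\bigr|.
\]
If $\mu_\varphi$ has a positive density $f_\varphi$, the \emph{Jensen-Shannon
divergence} is
\begin{equation}\label{eq:JS}
d_{JS}(\mu,\mu_\varphi)=\frac12\int\Bigl(f_\mu\log\frac{2f_\mu}{f_\mu+f_\varphi}
+f_\varphi\log\frac{2f_\varphi}{f_\mu+f_\varphi}\Bigr)d\lambda
=L(\varphi,\xi_\varphi)+\log2,
\end{equation}
where $\xi_\varphi=f_\mu/(f_\mu+f_\varphi)$ is called the \emph{optimal
discriminator}. The following reduction is standard, cf.\ \cite{Biau,AGLR}.

\begin{prop}\label{prop:dec}
Suppose that $\mu_\phi=\mu$ for some $\phi\in\HG$. Then
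\begin{equation}\label{eq:dec}
\sup_{\xi\in\HD}L(\hat\varphi_n,\xi)+\log 2\le2\es(n).
\end{equation}
If also $\xi_{\hat\varphi_n}\in\HD$, then
$d_{JS}(\mu,\mu_{\hat\varphi_n})\le2\es(n)$.
\end{prop}

\begin{proof}
Since $\xi(1-\xi)\le\frac14$, we have $L(\phi,\xi)\le-\log2$ for every $\xi$.
Therefore
\begin{align*}
\sup_\xi L(\hat\varphi_n,\xi)&\le\sup_\xi\hat L(\hat\varphi_n,\xi,n)+\es(n)\\
&\le\sup_\xi\hat L(\phi,\xi,n)+\es(n)\le-\log2+2\es(n).
\end{align*}
The last assertion follows from \eqref{eq:JS}.
\end{proof}

\section{Generators and Discriminators}\label{sec:spaces}

\subsection{Assumptions and hypothesis spaces}

Fix an integer $k\ge1$ and $0<\alpha\le1$. For an integer $m\ge0$, the space
$C^{m,\alpha}$ consists of the scalar or vector valued functions that are $C^m$
up to the boundary of $Q$ and have finite norm
\[
\|u\|_{m,\alpha}=\max_{|\gamma|\le m}\|D_\gamma u\|_\infty
+\max_{|\gamma|=m}\,\sup_{x\ne y}\frac{|D_\gamma u(x)-D_\gamma u(y)|}{|x-y|^\alpha}.
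\]
Unless stated otherwise, $C$ denotes a constant depending only on $d,k,\alpha$,
and $C_\mu\ge1$ a constant that may also depend on $\mu$. Both can change from
line to line. The assumption and the spaces below are those of \cite{AGLR}.

\begin{assumption}\label{ass}
$f_\mu\in C^{k,\alpha}$ and $\kappa=\min_Qf_\mu>0$.
\end{assumption}

\begin{defn}\label{def:spaces}
For $K,\hat K>1$, the space $\HG$ consists of the bijections $\varphi:Q\to Q$
with $\|\varphi\|_{k,\alpha}\le K$ and $\|\varphi^{-1}\|_{k,\alpha}\le\hat K$.
The space $\HD$ consists of the functions $\xi$ with
\[
B\le\xi\le1-B,\qquad\|D\xi\|_\infty\le C_1,\qquad\|\xi\|_{k-1,\alpha}\le C_2,
\]
where
\begin{gather*}
B=\bigl[1+(d!)^2K^d\hat K^d\bigr]^{-1},\qquad C_1=2d^3(d!)^4K^{2d}\hat K^{2d+1},\\
C_2=\bigl[4(d!)^2d^{k+2}K^d\hat K^d\bigr]^{2^{k+4}}.
\end{gather*}
\end{defn}

For $k=1$, the condition on $D\xi$ may be read as a Lipschitz bound or as also
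requiring differentiability. Our proofs apply to either reading. Assumption
\ref{ass} is in force from now on. We need one lemma on H\"older norms.

\begin{lem}\label{lem:prod}
Let $u,v\in C^{m,\alpha}$ be real valued and let $p\ge1$. With $C$ depending only
on $d,m,\alpha,p$,
\[
\|uv\|_{m,\alpha}\le C\|u\|_{m,\alpha}\|v\|_{m,\alpha},
\qquad\text{and}\qquad
\|v^{-p}\|_{m,\alpha}\le C\|v\|_{m,\alpha}^{m+1}\quad\text{if }v\ge1.
\]
\end{lem}

\begin{proof}
For $m=0$, the first bound follows from the triangle inequality. The second
holds because $t\mapsto t^{-p}$ is bounded and Lipschitz on $[1,\infty)$. For
$m\ge1$, the norm $\|u\|_{m,\alpha}$ is equivalent to
$\|u\|_\infty+\sum_i\|\partial_iu\|_{m-1,\alpha}$, and
$\|u\|_{m-1,\alpha}\le C\|u\|_{m,\alpha}$ by the mean value theorem. Both bounds
now follow by induction on $m$, for all $p$ at once, from
$\partial_i(uv)=u\,\partial_iv+v\,\partial_iu$ and
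$\partial_i(v^{-p})=-p\,v^{-p-1}\partial_iv$.
\end{proof}

By rescaling, $C^{m,\alpha}$ is thus closed under division by its positive
members.

\subsection{The optimal generator}

For $\varphi\in\HG$, a change of variables gives
$f_\varphi=|\det D\varphi^{-1}|=1/|(\det D\varphi)\circ\varphi^{-1}|$. These
determinants do not vanish, so they have constant sign. Each is a signed sum of
$d!$ products of $d$ first derivatives. With Lemma \ref{lem:prod} we get
\begin{equation}\label{eq:dens}
(d!K^d)^{-1}\le f_\varphi\le d!\hat K^d,\qquad
\|f_\varphi\|_{k-1,\alpha}\le C\hat K^d .
\end{equation}
As in \cite{AGLR}, we generate $\mu$ by the inverse of Rosenblatt's
transformation \cite{Ros}. See also \cite{WM} for the regularity of such maps.

\begin{prop}\label{prop:gen}
There is a bijection $\phi:Q\to Q$ with $\phi,\phi^{-1}\in C^{k,\alpha}$ and
$\mu_\phi=\mu$. In particular, $\phi\in\HG$ for all sufficiently large $K$ and
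$\hat K$.
\end{prop}

\begin{proof}
Let $f_j$ be the density of the first $j$ coordinates under $\mu$, with $f_0=1$.
Then $f_j\ge\kappa$. Define $\psi=(\psi_1,\dots,\psi_d)$ by
\[
\psi_j(y)=\frac1{f_{j-1}(y_1,\dots,y_{j-1})}\int_0^{y_j}f_j(y_1,\dots,y_{j-1},t)\,dt .
\]
The integral equals $y_j\int_0^1f_j(y_1,\dots,y_{j-1},ty_j)\,dt$. Differentiation
under the integral sign and Lemma \ref{lem:prod} show that the $f_j$ and $\psi$
belong to $C^{k,\alpha}$. As a function of $y_j$, the component $\psi_j$
increases strictly from $0$ to $1$. Solving for one coordinate after another, we
see that $\psi$ is a bijection of $Q$, and also of its interior. The matrix
$D\psi$ is triangular with diagonal entries $f_j/f_{j-1}$, so
$\det D\psi=f_\mu$.

The map $\phi=\psi^{-1}$ is continuous because $Q$ is compact. In the interior,
the ordinary inverse function theorem gives
\[
D\phi=a\circ\phi,\qquad a=\operatorname{adj}(D\psi)/f_\mu\in C^{k-1,\alpha}.
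\]
Thus $\phi$ is Lipschitz, and $\mu_\phi$ has density $\det D\psi=f_\mu$. We claim
that $g\in C^{m,\alpha}$ implies $g\circ\phi\in C^{m,\alpha}$ for $0\le m\le k$.
For $m=0$ this holds because $\phi$ is Lipschitz. The step from $m-1$ to $m$
follows from
\[
\partial_i(g\circ\phi)=\Bigl(\sum_ja_{ji}\,\partial_jg\Bigr)\circ\phi,
\]
since the sum lies in $C^{m-1,\alpha}$. Taking for $g$ the coordinate functions,
we obtain $\phi\in C^{k,\alpha}$.
\end{proof}

\subsection{The optimal discriminators}

\begin{prop}\label{prop:dis}
Let $k\ge2$. For all sufficiently large $K$ and $\hat K$, we have
$\xi_\varphi\in\HD$ for every $\varphi\in\HG$, and consequently
\begin{equation}\label{eq:oracle}
d_{JS}(\mu,\mu_{\hat\varphi_n})\le2\es(n).
\end{equation}
\end{prop}

\begin{proof}
Write $\xi_\varphi=(1+r)^{-1}$ with $r=f_\varphi/f_\mu$. Since $1/f_\mu$ is a
fixed member of $C^{k-1,\alpha}$, \eqref{eq:dens} and Lemma \ref{lem:prod} give
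$\|r\|_{k-1,\alpha}\le C_\mu\hat K^d$, and then
\begin{gather*}
(C_\mu K^d)^{-1}\le r\le C_\mu\hat K^d,\qquad
\|D\xi_\varphi\|_\infty\le\|Dr\|_\infty\le C_\mu\hat K^d,\\
\|\xi_\varphi\|_{k-1,\alpha}\le C_\mu\hat K^{kd}.
\end{gather*}
Let $K,\hat K\ge C_\mu$. Then $(K\hat K)^{-d}\le r\le(K\hat K)^d$, so
$B\le\xi_\varphi\le1-B$. The other two bounds are at most $K\hat K^d\le C_1$ and
$K\hat K^{kd}\le C_2$. Now \eqref{eq:oracle} follows from Propositions
\ref{prop:dec} and \ref{prop:gen}.
\end{proof}

\section{The Sampling Error, Consistency and Rates}\label{sec:rates}

In this section $k\ge1$ is arbitrary. Put $s=k-1+\alpha$ and
$\mathscr L=\{\ell_{\varphi,\xi}:\varphi\in\HG,\ \xi\in\HD\}$. We first
approximate $\mathscr L$ by finite sets.

\begin{lem}\label{lem:round}
Let $H_j=c\,j2^{jd}$, with a suitable $c\ge1$ depending only on $d,k,\alpha$. For
each $j\ge1$ there is a set $\mathscr L_j\subset\mathscr L$ of at most $e^{H_j}$
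elements such that every $\ell\in\mathscr L$ satisfies
$\|\ell-\ell_j\|_\infty\le C(C_2/B)2^{-js}$ for some $\ell_j\in\mathscr L_j$.
\end{lem}

\begin{proof}
To a pair $(\varphi,\xi)$ associate $\theta=(\varphi/K,\xi/C_2):Q\to\mathbb R^{d+1}$,
so that $\|\theta\|_{k-1,\alpha}\le C$. Label the pair by the list of integers
\[
\bigl\lfloor2^{js}D_\gamma\theta_i(x)\bigr\rfloor\qquad
\bigl(1\le i\le d+1,\ \ |\gamma|\le k-1,\ \ x\in Q\cap2^{-j}\mathbb Z^d\bigr).
\]
The list has at most $C2^{jd}$ entries, each of modulus at most $C2^{js}$. Hence
there are at most $e^{H_j}$ labels. Choose one pair for each label that occurs,
and let $\mathscr L_j$ consist of the losses of the chosen pairs.

If two pairs have the same label, then all derivatives of order at most $k-1$ of
the components of $\theta-\theta'$ have modulus at most $2^{-js}$ on the grid.
Expand $\theta-\theta'$ to order $k-1$ about the nearest grid point. The Taylor
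polynomial and the remainder are both bounded by $C2^{-js}$, so
$\|\theta-\theta'\|_\infty\le C2^{-js}$. The logarithm is $B^{-1}$-Lipschitz on
$[B,1]$ and the discriminators are $C_1$-Lipschitz. Therefore
\[
\|\ell_{\varphi,\xi}-\ell_{\varphi',\xi'}\|_\infty
\le\frac{\|\xi-\xi'\|_\infty+C_1\|\varphi-\varphi'\|_\infty}{B}
\le C\,\frac{C_2+C_1K}{B}\,2^{-js}.
\]
Finally, $C_1K\le C_2$ by Definition \ref{def:spaces}.
\end{proof}

For a bounded measurable function $u$ on $Q\times Q$, write
$\Delta_n(u)=\frac1n\sum_{i=1}^nu(Y_i,Z_i)-\mathbb E\,u(Y_1,Z_1)$. Hoeffding's
inequality \cite{Hoef} states that
\begin{equation}\label{eq:hoef}
\mathbb P\Bigl(|\Delta_n(u)|>\|u\|_\infty\sqrt{2t/n}\Bigr)\le2e^{-t}\qquad(t>0).
\end{equation}
For $n\ge2$, let $J_n$ be the least $j\ge1$ with $H_j\ge2\log n$. It does not
depend on $K$ or $\hat K$, and $J_n\to\infty$. Since $H_{j+1}\le2^{d+1}H_j$, we
also have $H_{J_n}\le C\log n$.

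\begin{prop}\label{prop:sample}
For all $K,\hat K>1$ and $n\ge2$, with probability at least $1-4n^{-2}$,
\begin{equation}\label{eq:sample}
\es(n)\le C\log\frac1B\,\sqrt{\frac{\log n}{n}}
+C\,\frac{C_2}{B}\sum_{j>J_n}2^{-js}\min\Bigl\{1,\sqrt{H_j/n}\Bigr\}.
\end{equation}
\end{prop}

\begin{proof}
Let $J=J_n$. Put $\mathscr U_J=\mathscr L_J$ and
$\mathscr U_j=\{u-v:u\in\mathscr L_j,\ v\in\mathscr L_{j-1}\}$ for $j>J$. Each
$\mathscr U_j$ has at most $e^{2H_j}$ elements. We apply \eqref{eq:hoef} with
$t=3H_j$ to each of them. Outside an event of probability at most
$2\sum_{j\ge J}e^{-H_j}\le4e^{-H_J}\le4n^{-2}$, we obtain
\begin{equation}\label{eq:union}
|\Delta_n(u)|\le\|u\|_\infty\min\Bigl\{2,\sqrt{6H_j/n}\Bigr\}
\qquad(j\ge J,\ u\in\mathscr U_j).
\end{equation}
By Lemma \ref{lem:round}, every $\ell\in\mathscr L$ is a uniformly convergent sum
\[
\ell=\ell_J+\sum_{j>J}(\ell_j-\ell_{j-1}),\qquad
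\|\ell_J\|_\infty\le\log\frac1B,\qquad
\|\ell_j-\ell_{j-1}\|_\infty\le C\,\frac{C_2}B\,2^{-js}.
\]
Applying \eqref{eq:union} to each term gives \eqref{eq:sample}.
\end{proof}

By the Borel-Cantelli lemma, \eqref{eq:sample} almost surely holds for all large
$n$, even if $K$ and $\hat K$ depend on $n$. We first read off consistency,
which is \cite[Theorem 3.14]{AGLR}.

\begin{thm}\label{thm:cons}
Let Assumption \ref{ass} hold, and let $K$ and $\hat K$ be fixed and sufficiently
large. Then $\es(n)\to0$ and $d_{JS}(\mu,\mu_{\hat\varphi_n})\to0$ almost surely.
\end{thm}

\begin{proof}
The right hand side of \eqref{eq:sample} tends to $0$, because $\sum_j2^{-js}$
converges and $J_n\to\infty$. For $k\ge2$, apply \eqref{eq:oracle}. For $k=1$,
the last step is given in Appendix \ref{app:cons}.
\end{proof}

The same estimate gives the main result, \cite[Theorem 4.5]{AGLR}. There
$\Gamma$ is a constant depending on $d,k,\alpha$. Here it can be any positive
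number.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold with $k>1-\alpha+\frac d2$, and let $\beta\ge1$ and
$\Gamma>0$. At sample size $n$, use the spaces of Definition \ref{def:spaces} with
parameters $K_n,\hat K_n\to\infty$ such that
$K_n\hat K_n=(\log n)^{2^{-k-5}d^{-1}\beta}$ for $n\ge3$. Then for almost every
$\omega$ there is an $N(\omega)$ such that, for all $n>N(\omega)$,
\begin{align}
\es(n)&\le\Gamma\,n^{-\frac12}(\log n)^{(2^{-k-5}+2^{-1})\beta},\label{eq:main1}\\
d_{JS}(\mu,\mu_{\hat\varphi_n})&\le2\Gamma\,n^{-\frac12}(\log n)^{(2^{-k-5}+2^{-1})\beta}.\label{eq:main2}
\end{align}
\end{thm}

\begin{proof}
Put $\tau=(2^{-k-5}+2^{-1})\beta$. For large $n$, Definition \ref{def:spaces}
gives $B^{-1}\le C(\log n)^{2^{-k-5}\beta}$ and $C_2\le C(\log n)^{\beta/2}$, so
that $C_2/B\le C(\log n)^\tau$. Hence \eqref{eq:sample} yields, almost surely for
all large $n$,
\[
\frac{\sqrt n\,\es(n)}{(\log n)^\tau}
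\le\frac{C\beta\log\log n}{(\log n)^{\tau-1/2}}
+C\sum_{j>J_n}\sqrt j\;2^{-j(s-d/2)}.
\]
The first term tends to $0$ because $\tau>\frac12$. The second tends to $0$
because $s>\frac d2$ and $J_n\to\infty$. This proves \eqref{eq:main1}.

For $k\ge2$, \eqref{eq:main2} follows from \eqref{eq:oracle}, since
$K_n,\hat K_n\to\infty$. For $k=1$, the hypothesis forces $d=1$ and
$\alpha>\frac12$. Then $\frac{2\alpha}{2\alpha+1}>\frac12$, and \eqref{eq:main2}
follows from Proposition \ref{prop:one}.
\end{proof}

\section{Conclusion and Outlook}\label{sec:end}

For $k\ge2$, both theorems of \cite{AGLR} follow from calculus, Hoeffding's
inequality and the Borel-Cantelli lemma. The condition $k>1-\alpha+d/2$ is used
only to make the series $\sum_j\sqrt j\,2^{-j(s-d/2)}$ converge.

In that range we have not improved the power of $n$. In view of \cite{Puch} and
Proposition \ref{prop:one}, it is natural to ask for an equally short proof of
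the rate $n^{-2s/(2s+d)}$, up to logarithms, for the divergence. Also,
independence enters Proposition \ref{prop:sample} only through \eqref{eq:hoef},
so the argument may be of use for dependent data as in \cite{KG}.

\appendix
\section{The Case \texorpdfstring{$k=1$}{k=1}}\label{app}

For $k=1$ and $\alpha<1$, the optimal discriminator need not be Lipschitz. An
example is $d=1$, $f_\mu=1$ and $\varphi^{-1}(y)=(y+y^{1+\alpha})/2$. We
therefore test with other discriminators.

Call a smooth function $g$ on $Q$ \emph{admissible} if
$\|g\|_\infty\le\frac12$ and $\|Dg\|_\infty\le\frac12$. Then
$\frac{1+g}2\in\HD$, provided $K\hat K\ge3$. Let $\varphi\in\HG$ and
$u=f_\mu-f_\varphi$. From $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and from
$\log x\le x-1$, we obtain
\begin{gather}
2\Bigl[L\bigl(\varphi,\tfrac{1+g}2\bigr)+\log2\Bigr]
\ge\int gu\,d\lambda-\int g^2(f_\mu+f_\varphi)\,d\lambda,\label{eq:test}\\
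d_{JS}(\mu,\mu_\varphi)\le\frac12\int\frac{u^2}{f_\mu+f_\varphi}\,d\lambda
\le\frac{\|u\|_2^2}{2\kappa}.\label{eq:chi}
\end{gather}
Here $\|\cdot\|_p$ is the norm of $L^p(\lambda)$. Bounds of the type
\eqref{eq:test} and \eqref{eq:fit}, which compare the adversarial loss with
transport costs, appear in Kunkel and Trabs \cite[Section 3]{KT}.

\subsection{Consistency}\label{app:cons}

We complete the proof of Theorem \ref{thm:cons} on the event $\es(n)\to0$. Put
$u_n=f_\mu-f_{\hat\varphi_n}$. For admissible $g$ and $0<t\le1$, we apply
\eqref{eq:test} to $\pm tg$ and use \eqref{eq:dec}. This gives
$t\,|\int gu_n\,d\lambda|\le4\es(n)+t^2/2$. Letting $n\to\infty$ and then
$t\to0$, we find that $\int gu_n\,d\lambda\to0$. By scaling, this holds for every
smooth $g$. The $u_n$ are bounded in $C^{0,\alpha}$ by \eqref{eq:dens}, so the
Arzel\`a-Ascoli theorem shows that $u_n\to0$ uniformly. Now \eqref{eq:chi} gives
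$d_{JS}(\mu,\mu_{\hat\varphi_n})\to0$. \qed

\subsection{The rate in dimension one}

We write $a_n\preceq b_n$ if $a_n\le(\log n)^qb_n$ for all large $n$, with a
nonrandom exponent $q$. The idea is to compare $\hat\varphi_n$ with a generator
that fits the sample more closely than $\phi$ does.

\begin{prop}\label{prop:one}
Let $d=k=1$, and let $K_n,\hat K_n\to\infty$ with $K_n\hat K_n\preceq1$. Then
almost surely $d_{JS}(\mu,\mu_{\hat\varphi_n})\preceq n^{-2\alpha/(2\alpha+1)}$.
\end{prop}

\begin{proof}
Throughout, $n$ is large. Put $h=(n^{-1}\log n)^{1/(2\alpha+1)}$ and
$w=h^{1+\alpha}$. Then $nw^2=h\log n$ and $1/n\le w\le h/5$. Fix a smooth
probability density $\rho$ supported in $[-1,1]$, and let
$\rho_h=h^{-1}\rho(\cdot/h)$.

\emph{Step 1: Smoothing the samples.} The variables $U_i=\phi^{-1}(Y_i)$ are
independent and uniform. For $X\in\{U,Z\}$, let $E_X$ be the empirical
distribution function of $X_1,\dots,X_n$, and put $e(x)=E_X(x)-x$. Bernstein's
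inequality \cite[Lemma 2.2.9]{VW} gives
$\mathbb P(|T-np|>t)\le2\exp(-t^2/(2np+t))$ for a binomial variable $T$ with
parameters $n,p$. Hence $\mathbb P(|e(x)-e(y)|>5w)\le2n^{-5}$ if $|x-y|\le2h$. We
take a union bound over such $x,y\in n^{-1}\mathbb Z\cap[0,1]$, apply the
Borel-Cantelli lemma, and use the monotonicity of $E_X$ between grid points.
Almost surely, for all large $n$, this gives the classical oscillation bound
(cf.\ \cite{Stute})
\[
|e(x)-e(y)|\le7w\qquad(|x-y|\le h).
\]
Almost surely, the samples also have no ties and $e(0)=e(1)=0$. Extend $e$ with
period $1$, which at most doubles the last bound, and put
\[
S_X(x)=x+(e*\rho_h)(x)-(e*\rho_h)(0).
\]
Then $S_X(0)=0$ and $S_X(1)=1$. Since $\int\rho=1$ and $\int\rho'=\int\rho''=0$,
\begin{equation}\label{eq:S}
\|S_X-E_X\|_\infty\le Cw,\qquad\|S_X'-1\|_\infty\le Ch^\alpha,\qquad
\|S_X''\|_\infty\le Ch^{\alpha-1}.
\end{equation}
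In particular, $\frac12\le S_X'\le2$ and
$|S_X'(x)-S_X'(y)|\le C\min\{h^\alpha,h^{\alpha-1}|x-y|\}\le C|x-y|^\alpha$.

\emph{Step 2: A competitor.} Let $\varphi_0=\phi\circ S_U^{-1}\circ S_Z$. By the
chain rule and Step 1, $\varphi_0$ and its inverse are bounded in $C^{1,\alpha}$
uniformly in $n$. So $\varphi_0\in\HG$ for large $n$. The order statistics
satisfy $E_Z(Z_{(i)})=i/n=E_U(U_{(i)})$ and $Y_{(i)}=\phi(U_{(i)})$. Thus
\eqref{eq:S} gives $|\varphi_0(Z_{(i)})-Y_{(i)}|\le C_\mu w$. For $\xi\in\HD$, the
function $\log(1-\xi)$ is $(C_1/B)$-Lipschitz and $\xi(1-\xi)\le\frac14$. Pairing
$Y_{(i)}$ with $Z_{(i)}$, we obtain
\begin{equation}\label{eq:fit}
\sup_\xi\hat L(\hat\varphi_n,\xi,n)+\log2
\le\sup_\xi\hat L(\varphi_0,\xi,n)+\log2\le C_\mu\frac{C_1}{B}\,w\preceq w.
\end{equation}

\emph{Step 3: Passing to the expected loss.} For $G\in C^1$, integration by parts
and \eqref{eq:S} give
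\begin{align*}
\Bigl|\int G\,dE_X-\int G\,d\lambda\Bigr|
&=\Bigl|\int G\,(S_X'-1)\,d\lambda-\int G'\,(E_X-S_X)\,d\lambda\Bigr|\\
&\le C\bigl(h^\alpha\|G\|_1+w\|G'\|_\infty\bigr).
\end{align*}
Let $g$ be admissible. We use this with $G=\log(1+g\circ\phi)$ for $X=U$, and
with $G=\log(1-g\circ\hat\varphi_n)$ for $X=Z$. In both cases
$\|G'\|_\infty\le K_n$ and $\|G\|_1\le2\hat K_n\|g\|_2$. So $\hat L$ and $L$
differ at $(\hat\varphi_n,\frac{1+g}2)$ by $\preceq w+h^\alpha\|g\|_2$. Let
$u=f_\mu-f_{\hat\varphi_n}$ and $M=2\hat K_n$, so that
$f_\mu+f_{\hat\varphi_n}\le M$. By \eqref{eq:test} and \eqref{eq:fit}, uniformly
over admissible $g$,
\begin{equation}\label{eq:var}
\int gu\,d\lambda-M\|g\|_2^2\preceq w+h^\alpha\|g\|_2 .
\end{equation}

\emph{Step 4: Choosing $g$.} Extend $u$ to $\mathbb R$ by its values at the
endpoints, and put $v=u*\rho_h$. Since $\|u\|_{0,\alpha}\le M$, we have
\[
\|v\|_\infty\le M,\qquad\|u-v\|_\infty\le Mh^\alpha,\qquad
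\|v'\|_\infty\le RMh^{\alpha-1},
\]
where $R=1+\int|\rho'|$. Let $t=h^{1-\alpha}/(2RM)$. Then $g=tv$ is admissible
and $tM\le\frac12$. The left hand side of \eqref{eq:var} is therefore at least
\[
t\int uv\,d\lambda-\frac t2\|v\|_2^2=\frac t2\bigl(\|u\|_2^2-\|u-v\|_2^2\bigr).
\]
Divide by $t$, and use $w/t\preceq h^{2\alpha}$ and
$\|v\|_2\le\|u\|_2+Mh^\alpha$. We get
$\|u\|_2^2\preceq h^{2\alpha}+h^\alpha\|u\|_2$, and hence
$\|u\|_2^2\preceq h^{2\alpha}$. The assertion follows from \eqref{eq:chi}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGLR} H.~Asatryan, H.~Gottschalk, M.~Lippert and M.~Rottmann.
A convenient infinite dimensional framework for generative adversarial learning.
\emph{Electron. J. Stat.} 17 (2023), 391--428. arXiv:2011.12087.

\bibitem{Biau} G.~Biau, B.~Cadre, M.~Sangnier and U.~Tanielian.
Some theoretical properties of GANs. \emph{Ann. Statist.} 48 (2020), 1539--1566.

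\bibitem{Dirk} S.~Dirksen. Tail bounds via generic chaining.
\emph{Electron. J. Probab.} 20 (2015), no.~53.

\bibitem{Good} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley,
S.~Ozair, A.~Courville and Y.~Bengio. Generative adversarial nets.
\emph{Advances in Neural Information Processing Systems} 27 (2014), 2672--2680.

\bibitem{vH} R.~van Handel. \emph{Probability in High Dimension}.
Lecture notes, Princeton University, 2016.

\bibitem{Hoef} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Kloe} B.~R.~Kloeckner. Empirical measures: regularity is a counter-curse
to dimensionality. arXiv:1802.04038, 2018.

\bibitem{KG} J.~C.~K\"uhl and H.~Gottschalk. Generative adversarial learning from
deterministic processes. arXiv:2605.18425, 2026.

\bibitem{KT} L.~Kunkel and M.~Trabs. A Wasserstein perspective of Vanilla GANs.
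arXiv:2403.15312, 2024.

\bibitem{Puch} N.~Puchkin, S.~Samsonov, D.~Belomestny, E.~Moulines and A.~Naumov.
Rates of convergence for density estimation with generative adversarial networks.
\emph{J. Mach. Learn. Res.} 25 (2024), no.~29, 1--47.

\bibitem{Ros} M.~Rosenblatt. Remarks on a multivariate transformation.
\emph{Ann. Math. Statist.} 23 (1952), 470--472.

\bibitem{Stute} W.~Stute. The oscillation behavior of empirical processes.
\emph{Ann. Probab.} 10 (1982), 86--107.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\bibitem{WM} S.~Wang and Y.~Marzouk. On minimax density estimation via measure
transport. arXiv:2207.10231, 2022.

\end{thebibliography}
\end{document}
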